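# DIMENSION-FREE MULTIPLIER BOOTSTRAP FOR BURES–WASSERSTEIN BARYCENTERS

Claude

*Autonomous unpublished manuscript*

Existing guarantees for bootstrapping a Bures–Wasserstein barycenter $Q_*$ require a sample size $n$ much larger than the dimension $d$, and they deteriorate with the condition number of $Q_*$. This paper removes both restrictions. The data are positive definite matrices or injective covariance operators, with an injective barycenter. We assume ten moments for the operator norms of the optimal maps from $Q_*$ and of their inverses, a kurtosis bound for the distance to $Q_*$, and five moments for the multipliers. The empirical and the reweighted barycenters then admit linear expansions whose relative error $\varepsilon_n$ tends to zero uniformly over all $d\le\infty$ and all $Q_*$. Bootstrap confidence balls, with radius enlarged by a factor $1+o(1)$, are valid with the same uniformity. The expected Kolmogorov error of the bootstrap is of order at most $\varepsilon_n$ times an effective-rank factor. If the optimal maps have spectra in a fixed interval with endpoint ratio $\kappa$, then $\varepsilon_n\le\kappa^2n^{-c/\sqrt\kappa}$. For the expansion, the order $1/\sqrt\kappa$ of this exponent is optimal.

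MSC2020 subject classifications: Primary 62F40; secondary 62R20, 46L52.

Keywords and phrases: Bures–Wasserstein barycenter, multiplier bootstrap, covariance operators, dimension-free bounds, Meyers estimate.

## 1. Introduction

Denote by $\mathbb H_+(d)$ the set of positive semi-definite trace-class operators on a real separable Hilbert space of dimension $d\le\infty$. If $Q=MM^\top$ and $S=RR^\top$ with $M,R$ Hilbert–Schmidt, the Bures–Wasserstein distance is given by

$$d_{\mathrm B}^2(Q,S)=\operatorname{tr}Q+\operatorname{tr}S-2\|M^\top R\|_1=\inf_{U\text{ orthogonal}}\|MU-R\|_F^2; \tag{1.1}$$

see Bhatia et al. [2019] and Masarotto et al. [2019]. Here $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|$ are the nuclear, Frobenius and operator norms.

We observe an i.i.d. sample from a law $P$ of the form

$$S_i=T_iQ_*T_i,\qquad \mathbb E\,T_i=I,\qquad i=1,\dots,n, \tag{1.2}$$

where $n\ge3$, $Q_*\in\mathbb H_+(d)$ is injective, and the $T_i$ are bounded, positive and invertible. Then $Q_*$ is the barycenter of $P$, and $T_i$ is the optimal map from $Q_*$ to $S_i$. For $d<\infty$, every law on positive definite matrices with $\mathbb E\operatorname{tr}S<\infty$ has this form [Kroshnin et al., 2021a, Theorem 2.1].

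Let $u_1,\dots,u_n\ge0$ be i.i.d. multipliers, independent of the data, with $\mathbb E u_i=\operatorname{Var}u_i=1$. The empirical and the reweighted barycenters are

$$Q_n\in\operatorname*{argmin}_{Q\in\mathbb H_+(d)}\sum_i d_{\mathrm B}^2(Q,S_i),\qquad Q_u\in\operatorname*{argmin}_{Q\in\mathbb H_+(d)}\sum_i u_i\,d_{\mathrm B}^2(Q,S_i).$$

Minimizers exist also for $d=\infty$ [Masarotto et al., 2019; Santoro and Panaretos, 2023, Theorem 1], and any measurable choice will do. We write $\mathbb P_u$ for probability conditional on the data.

### 1.1. Motivation and goals

Kroshnin et al. [2021b] proposed to estimate the law of $d_{\mathrm B}(Q_n,Q_*)$ by the conditional law of $d_{\mathrm B}(Q_u,Q_n)$, in the spirit of Spokoiny and Zhilova [2015]. Their motivating examples are brain connectomes and genome contact maps. Such matrices are often ill-conditioned, and their size can exceed the number of subjects. However, their error bound contains a term $d^2/\sqrt n$ ($d^3/\sqrt n$ in a later version), together with factors that blow up with the condition number of $Q_*$.

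This limitation comes from the Taylor expansion used in the proof, which needs $\|Q_*^{-1/2}Q_nQ_*^{-1/2}-I\|\le1/2$. For large $d$ that inequality fails even for commuting data; see Remark 4.3.

Other results cover different parts of the problem. Kroshnin et al. [2021a] prove a central limit theorem in fixed dimension. Le Gouic et al. [2023] bound the risk of $Q_n$ independently of the dimension when $aI\preccurlyeq T\preccurlyeq bI$ with $b-a<1$, but do not approximate its distribution. Santoro and Panaretos [2023] give a central limit theorem in Hilbert space for one fixed law, assuming that all observations are comparable to one operator in the Loewner order. To our knowledge, no distributional approximation that is uniform in the dimension and in the spectrum of $Q_*$ was available. Our goal is to prove one.

### 1.2. Theoretical contribution

Set

$$K_i\overset{\rm def}=\max\{\|T_i\|,\|T_i^{-1}\|\},\qquad r_i\overset{\rm def}=d_{\mathrm B}(Q_*,S_i),\qquad\sigma^2\overset{\rm def}=\mathbb E\,r_i^2 .$$

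We drop the index for a generic observation.

**Assumption 1.** *Model (1.2) holds, $\sigma>0$, and for some $L\ge1$*

$$\mathbb E K^{10}\le L,\qquad \mathbb E r^4\le L\sigma^4,\qquad \mathbb E u^5\le L.$$

Throughout, $\lesssim$ and $\asymp$ hide constants that depend **only on $L$**, and $\mathtt C$ denotes absolute constants.

For $0<a\le1\le b$, put $\kappa=b/a$ and $\rho=1-\mathbb P\{aI\preccurlyeq T\preccurlyeq bI\}$. All our upper bounds are expressed through

$$\varepsilon_n\overset{\rm def}=\inf_{a,b}\left\{\kappa^2n^{-c_0/\sqrt\kappa}+\rho^{1/6}\right\}, \tag{1.3}$$

where $c_0\in(0,1/12]$ is an absolute constant fixed in Lemma 2.3. Assumption 1 alone gives $\varepsilon_n\lesssim1/\ln n$. If $K$ is bounded, the decay is polynomial (Section 5).

Under Assumption 1, Theorem 3.2 gives linear expansions of $Q_n$ and $Q_u$ with relative error $\varepsilon_n$. Theorem 4.1 bounds the Kolmogorov error of the bootstrap in terms of $\varepsilon_n$ and an effective-rank factor. Theorem 4.2 treats confidence sets and involves no effective rank. It implies that the bootstrap $(1-\alpha)$-quantile $\hat z_\alpha$ of $d_{\mathrm B}(Q_u,Q_n)$ satisfies

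$$\mathbb P\left\{d_{\mathrm B}(Q_n,Q_*)\le\Bigl(1+\tfrac1{\sqrt{\ln n}}\Bigr)\hat z_\alpha\right\}\ge1-\alpha-\frac{C(L)}{\sqrt{\ln n}}$$

for every $d\le\infty$ and every $Q_*$. The reverse inequality, with the sign of the error changed, holds when the radius is reduced by the same proportion.

Finally, Theorem 5.1 shows that the relative error of the expansion can be as large as $n^{-\mathtt C/\sqrt\kappa}$. So the unusual exponent in (1.3) has the right order.

In small fixed dimension the bound of Kroshnin et al. [2021b] decays faster in $n$ than ours. It also allows singular observations, which Assumption 1 excludes.

### 1.3. Proofs in a nutshell

Let $X=Q_*^{1/2}$. We work in an eigenbasis of $Q_*$, with eigenvalues $q_1\ge q_2\ge\dots>0$. Let $\mathfrak h$ be the Hilbert space of real $d\times d$ matrices $W$ with

$$|W|^2\overset{\rm def}=\|WX\|_F^2=\sum_{j,k}W_{jk}^2q_k<\infty .$$

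Its symmetric elements form the tangent space $\mathfrak t$. The orthogonal projection onto $\mathfrak t$ is

$$(\boldsymbol\Pi W)_{jk}=\frac{W_{jk}q_k+W_{kj}q_j}{q_j+q_k}. \tag{1.4}$$

For $Q\in\mathbb H_+(d)$, take the polar decomposition $Q^{1/2}X=U(XQX)^{1/2}$ and put $M=Q^{1/2}U$. Then $MM^\top=Q$ and $XM=(XQX)^{1/2}$. Hence the optimal map $T_{Q_*}^Q\overset{\rm def}=MX^{-1}$ belongs to $\mathfrak t$, and $|T_{Q_*}^Q-I|=d_{\mathrm B}(Q_*,Q)$.

Left multiplication by $T^{-1}$ is a positive invertible operator on $\mathfrak h$. Let $\boldsymbol H_T$ be the inverse of its compression to $\mathfrak t$. That is, for $V,Y\in\mathfrak t$,

$$Y=\boldsymbol H_TV\iff\boldsymbol\Pi(T^{-1}Y)=V. \tag{1.5}$$

If $aI\preccurlyeq T\preccurlyeq bI$, the spectrum of $\boldsymbol H_T$ lies in $[a,b]$. We define

$$\boldsymbol H\overset{\rm def}=\mathbb E\boldsymbol H_T,\qquad\xi_i\overset{\rm def}=\boldsymbol H^{-1}(T_i-I),\qquad\boldsymbol\Psi\overset{\rm def}=\mathbb E\,\xi\otimes\xi,\qquad G\sim\mathcal N(0,\boldsymbol\Psi).$$

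The spectrum of $\boldsymbol H$ lies between $k_0\overset{\rm def}=\mathbb EK^{-1}\ge1/L$ and $\mathbb EK\le L$. Therefore $|\xi_i|\asymp r_i$ and $\operatorname{tr}\boldsymbol\Psi\asymp\sigma^2$. We keep the scheme of Kroshnin et al. [2021b]:

$$\begin{array}{ccccc}\sqrt n\,d_{\mathrm B}(Q_n,Q_*)&\approx&\bigl|n^{-1/2}\sum_i\xi_i\bigr|&\overset{\rm d}\approx&|G|,\\[4pt]\sqrt n\,d_{\mathrm B}(Q_u,Q_n)&\approx&\bigl|n^{-1/2}\sum_i(u_i-1)\xi_i\bigr|&\overset{\rm d}\approx&|G|.\end{array}$$

The new work is in the first approximation of each row. We build an explicit pair of primal and dual points from the linearized problem, and show that its duality gap is small. The linearized solution need not be small in operator norm, so it has to be truncated.

Truncation is cheap because $\boldsymbol H_T$ and the inverse of its average are bounded on a weighted Schatten class with exponent slightly above two. This is a matrix analogue of the higher integrability theorem of Meyers [1963] for elliptic equations. The interpolation theory it needs is due to Ricard and Xu [2011], who build on Pisier [1992] and Junge and Parcet [2008].

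## 2. On the geometry of the barycenter problem

This section collects the deterministic tools.

**Approximate certificates.** The first lemma is an inexact form of the duality argument of Agueh and Carlier [2011] and of the variance inequality of Chewi et al. [2020].

**Lemma 2.1** (Certificate). *Let $w_i\ge0$ sum to one, and let $Q_w$ minimize $\sum_iw_id_{\mathrm B}^2(\cdot,S_i)$. Let $A_i$ be bounded, positive and invertible, with $\sum_iw_iA_i=I$. Let $Z,R_i$ be Hilbert–Schmidt, with $R_iR_i^\top=S_i$. Then*

$$d_{\mathrm B}^2(Q_w,ZZ^\top)\sum_i\frac{w_i}{\|A_i^{-1}\|}\le4g,\qquad g\overset{\rm def}=\sum_iw_i\bigl\|A_i^{-1/2}(R_i-A_iZ)\bigr\|_F^2 .$$

*Proof.* For every Hilbert–Schmidt $M$,

$$\|M-R_i\|_F^2=\|A_i^{-1/2}(R_i-A_iM)\|_F^2+\operatorname{tr}\bigl((I-A_i)MM^\top\bigr)+\operatorname{tr}\bigl((I-A_i^{-1})S_i\bigr).$$

Fix $\eta>0$. By (1.1) and the minimality of $Q_w$, there are $M_i$ with $M_iM_i^\top=Q_w$ and

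$$\sum_iw_i\|M_i-R_i\|_F^2\le\sum_iw_i\|Z-R_i\|_F^2+\eta .$$

Apply the identity to both sides. Its second terms sum to zero, and its third terms cancel. Thus $\sum_iw_i\|A_i^{-1/2}(R_i-A_iM_i)\|_F^2\le g+\eta$. The triangle inequality gives

$$\sum_iw_i\|A_i^{1/2}(M_i-Z)\|_F^2\le4(g+\eta).$$

Finally, $\|M_i-Z\|_F\ge d_{\mathrm B}(Q_w,ZZ^\top)$, and $\eta$ is arbitrary. □

**Connection between $d_{\mathrm B}$ and the tangent norm.**

**Lemma 2.2.** *Let $V_1,V_2$ be symmetric with $\|V_j\|\le\delta\le1/2$. For $Q_1,Q_2\in\mathbb H_+(d)$ put $e_j=d_{\mathrm B}\bigl(Q_j,(I+V_j)Q_*(I+V_j)\bigr)$. Then*

$$\bigl|d_{\mathrm B}(Q_1,Q_2)-|V_1-V_2|\bigr|\le e_1+e_2+4\delta|V_1|, \tag{2.1}$$

$$\bigl|T_{Q_*}^{Q_1}-I-V_1\bigr|\le4e_1+3\sqrt{e_1|V_1|}. \tag{2.2}$$

*Proof.* Put $Z_j=(I+V_j)X$ and $W=V_2-V_1$. Since $I+W\succcurlyeq0$, the distance between $Z_1Z_1^\top$ and $(I+W)Z_1Z_1^\top(I+W)$ equals $\|WZ_1\|_F$. Moreover,

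$$(I+W)Z_1-Z_2=WZ_1-WX=WV_1X,$$

and the Frobenius norm of this operator is at most $2\delta|V_1|$. This proves (2.1).

For (2.2), let $M=T_{Q_*}^{Q_1}X$ and $e>e_1$. Choose an orthogonal $U$ with $\|M-Z_1U\|_F\le e$. Then

$$\|Z_1U-X\|_F\le e+d_{\mathrm B}(Q_1,Q_*)\le2e+|V_1|.$$

As $XZ_1$ is symmetric,

$$\|(I+V_1)^{1/2}X(I-U)\|_F^2=2\operatorname{tr}\bigl(XZ_1(I-U)\bigr)=\|Z_1U-X\|_F^2-|V_1|^2\le4e(e+|V_1|).$$

Hence $\|Z_1(I-U)\|_F^2\le6e(e+|V_1|)$, and so $\|M-Z_1\|_F\le4e+3\sqrt{e|V_1|}$. Let $e\downarrow e_1$. □

**Higher integrability and truncation.** In the next two lemmas $d<\infty$, but no constant depends on $d$ or $Q_*$. With $\|\cdot\|_p$ the Schatten norm, set

$$|W|_p\overset{\rm def}=\|WQ_*^{1/p}\|_p,$$

so that $|W|_2=|W|$. The proofs are in Appendix A.

**Lemma 2.3** (Higher integrability). *There is an absolute constant $c_0\in(0,1/12]$ with the following property. Let $0<a\le1\le b$ and $\kappa=b/a$, and define $\theta$ and $p\in(2,3]$ by*

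$$\theta=\frac{2c_0}{\sqrt\kappa}=\frac12-\frac1p. \tag{2.3}$$

*Let $V$ be symmetric.*

1. *If $aI\preccurlyeq T\preccurlyeq bI$ and $Y=\boldsymbol H_TV$, then $\Omega=X^{-1}(V-T^{-1}Y)X$ is skew-symmetric, and*
$$|\Omega|\le2\kappa|V|,\qquad|Y|_p+|\Omega|_p\le\mathtt C\kappa|V|_p .$$
2. *If $\mu$ is a probability measure on $\{T:aI\preccurlyeq T\preccurlyeq bI\}$, then*
$$|(\mathbb E_\mu\boldsymbol H_T)^{-1}V|_p\le\mathtt C\kappa|V|_p.$$

**Lemma 2.4** (Truncation). *Let $2<p\le3$ and $\delta>0$, and let $W$ be symmetric or skew-symmetric. Among the matrices of the same symmetry type with operator norm at most $\delta$, let $W'$ be the nearest to $W$ in $|\cdot|$. Then*

$$|W'|\le|W|,\qquad|W-W'|^2\le\mathtt C\,\delta^{2-p}|W|_p^p .$$

## 3. Linear expansion and Gaussian approximation

We treat the real world and the bootstrap world together. Let either $v_i\equiv1$ or $v_i=u_i$, and let $Q_v$ be $Q_n$ or $Q_u$ accordingly. Write $\operatorname{av}[x_i]=n^{-1}\sum_ix_i$ and $\bar\xi_v=\operatorname{av}[v_i\xi_i]$.

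### 3.1. Key construction

Fix $0<a\le1\le b$. Take $\kappa,\rho$ as in (1.3) and $\theta,p$ as in (2.3), and set

$$\delta=n^{-\theta},\qquad\varepsilon=\kappa^2\delta^{1/2}+\rho^{1/6}.$$

Thus $\varepsilon_n$ is the infimum of $\varepsilon$ over $a,b$.

**Proposition 3.1.** *There is $c(L)\in(0,1/2]$ such that the following holds under Assumption 1 whenever $\varepsilon\le c(L)$. There are an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim1/n$ and a random symmetric $V'$ with $\|V'\|\le\delta$ such that*

$$\mathbb E\,\mathbf 1_{\mathcal E}\Bigl[d_{\mathrm B}\bigl(Q_v,(I+V')Q_*(I+V')\bigr)+|V'-\bar\xi_v|\Bigr]\lesssim\frac{\sigma\varepsilon^2}{\sqrt n}.$$

*Proof.* In Steps 1–4 we assume $d<\infty$. Let $\chi_i=\mathbf 1\{aI\preccurlyeq T_i\preccurlyeq bI\}$. Besides independence and the moment bounds, these steps use only that

$$\mathbb ET_i=I,\qquad K_i^{-1}I\preccurlyeq T_i\preccurlyeq K_iI,\qquad|T_i-I|\le r_i,\qquad aI\preccurlyeq T_i\preccurlyeq bI\ \text{ if }\chi_i=1. \tag{3.1}$$

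In particular $\|T_i-I\|\le K_i$. For $c(L)$ small we have $\rho\le k_0/2\le1/2$, so $\mathbb E[\chi/K]\ge k_0/2$. Define

$$\mathcal E=\bigl\{\operatorname{av}[v_i\chi_i/K_i]\ge k_0/4,\quad\operatorname{av}[v_iK_i^3]\le2L\bigr\}.$$

Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\lesssim1/n$.

*Step 1: the linearized solution and its truncation.* The operator $\boldsymbol H_\chi=\mathbb E[\chi\boldsymbol H_T]$ has spectrum in $[k_0/2,L]$. Put

$$D=\operatorname{av}[v_i(T_i-I)],\qquad V=\boldsymbol H_\chi^{-1}D,$$

$$Y_i=\chi_i\boldsymbol H_{T_i}V,\qquad\Omega_i=\chi_iX^{-1}(V-T_i^{-1}Y_i)X .$$

Then $\mathbb E|D|^2+\mathbb E|V|^2\lesssim\sigma^2/n$, and

$$T_iX\Omega_i=\chi_iT_iVX-Y_iX. \tag{3.2}$$

Let $V',Y_i',\Omega_i'$ be the truncations at level $\delta$ from Lemma 2.4. Note that $Y_i'=\Omega_i'=0$ if $\chi_i=0$. With $\tau^2=\delta^{2-p}|V|_p^p$, Lemmas 2.3 and 2.4 give

$$|V-V'|\lesssim\tau,\qquad|Y_i-Y_i'|+|\Omega_i-\Omega_i'|\lesssim\kappa^2\tau. \tag{3.3}$$

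Apply part 2 of Lemma 2.3 to the conditional law of $T$ given $\chi=1$. Together with the inequalities (A.1) and (A.2) of Appendix A, it yields

$$\mathbb E|V|_p^p\lesssim\kappa^p\,\mathbb E|D|_p^p\lesssim\kappa^pn^{-p/2}\,\mathbb E[K^{p-2}r^2]\lesssim\kappa^4\sigma^2n^{-p/2}.$$

Since $(\delta\sqrt n)^p=n$, we obtain

$$\mathbb E\tau^2\lesssim\kappa^4\delta^2\sigma^2/n. \tag{3.4}$$

Also, $\|\boldsymbol H_\chi^{-1}-\boldsymbol H^{-1}\|\lesssim\mathbb E[K(1-\chi)]\lesssim\rho^{9/10}$. As $\bar\xi_v=\boldsymbol H^{-1}D$, it follows that $\mathbb E|V'-\bar\xi_v|\lesssim\sigma\varepsilon^2/\sqrt n$.

*Step 2: an exactly feasible dual point.* We work on $\mathcal E$. There the numbers $\bar v=\operatorname{av}[v_i]$ and $\operatorname{av}[v_i\chi_i]$ lie in $[k_0/4,2L]$. So does the spectrum of $\operatorname{av}[v_iT_i]=\bar vI+D$.

Let $D_\delta$ be obtained from $D$ by clipping its eigenvalues to $[-\delta,\delta]$. The spectrum of $\bar vI+D_\delta$ lies in the same interval $[k_0/4,2L]$. Define

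$$N=(\bar vI+D_\delta)^{1/2}(\bar vI+D)^{-1/2},\qquad B=\frac{D_\delta-\operatorname{av}[v_iY_i']}{\operatorname{av}[v_i\chi_i]},$$

$$A_i=NT_iN-Y_i'-\chi_iB .$$

The matrix $N$ is a function of $D$, and $\|N\|+\|N^{-1}\|\lesssim1$. Since $\operatorname{av}[v_iNT_iN]=\bar vI+D_\delta$, we have

$$\operatorname{av}[v_iA_i]=\bar vI .$$

The correction $Y_i'+\chi_iB$ vanishes if $\chi_i=0$. If $\chi_i=1$, its operator norm is $\lesssim\delta\le\varepsilon^2a\le\varepsilon^2\lambda_{\min}(T_i)$. So, for $c(L)$ small, every $A_i$ is positive definite and $\|A_i^{-1}\|\lesssim K_i$.

We now apply Lemma 2.1 with

$$w_i=\frac{v_i}{n\bar v},\qquad Z=(I+V')X,\qquad R_i=T_iXe^{\Omega_i'} .$$

Here $R_iR_i^\top=S_i$, because $\Omega_i'$ is skew-symmetric. On $\mathcal E$ this gives

$$d_{\mathrm B}^2(Q_v,ZZ^\top)\lesssim\operatorname{av}\bigl[v_iK_i\|R_i-A_iZ\|_F^2\bigr]. \tag{3.5}$$

*Step 3: the residual.* By (3.2),

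$$\begin{aligned}R_i-A_iZ={}&T_iX(e^{\Omega_i'}-I-\Omega_i)+\chi_iT_i(V-V')X-(1-\chi_i)T_iV'X\\&+(Y_i'-Y_i)X+(Y_i'+\chi_iB)V'X+\chi_iBX-(NT_iN-T_i)Z .\end{aligned}$$

For real $s$ we have $|e^{\mathrm is}-1-\mathrm is|\le s^2/2$. Also $\|X\Omega\|_F=|\Omega|$ for skew-symmetric $\Omega$. So the Frobenius norm of the first term is at most

$$K_i\bigl(|\Omega_i-\Omega_i'|+\delta|\Omega_i'|\bigr)\lesssim K_i(\kappa^2\tau+\kappa\delta|V|).$$

Up to constants, the next four terms are bounded by $K_i\tau$, $(1-\chi_i)K_i|V|$, $\kappa^2\tau$ and $\delta|V|$, respectively.

For the last two terms, put $\bar Y=\operatorname{av}[v_jY_j]$ and

$$m_i=K_i|D^2|+K_i|DV|+|D^2(T_i-I)|+|DT_iV|+|D-\bar Y| .$$

By functional calculus, $|D-D_\delta|\le\delta^{-1}|D^2|$. Hence (3.3) gives

$$|B|\lesssim|D_\delta-D|+|D-\bar Y|+\operatorname{av}\bigl[v_j|Y_j-Y_j'|\bigr]\lesssim\delta^{-1}m_i+\kappa^2\tau .$$

Let $\Gamma$ be the spectral projection of $D$ for the complement of $[-\delta,\delta]$. Then $N-I=(N-I)\Gamma$, and $|\Gamma W|\le\delta^{-k}|D^kW|$ for all $W$ and $k=1,2$. Writing $NT_iN-T_i=NT_i(N-I)+(N-I)T_i$, we get

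$$\begin{aligned}\|(NT_iN-T_i)Z\|_F&\lesssim K_i|\Gamma(I+V')|+|\Gamma T_i(I+V')|\\&\lesssim K_i\bigl(|\Gamma|+|\Gamma V|+\tau\bigr)+|\Gamma(T_i-I)|+|\Gamma T_iV|\\&\lesssim\delta^{-2}m_i+K_i\tau .\end{aligned}$$

Collecting the terms and using $\operatorname{av}[v_iK_i^3]\le2L$, we find that on $\mathcal E$

$$\begin{aligned}\operatorname{av}\bigl[v_iK_i\|R_i-A_iZ\|_F^2\bigr]^{1/2}\lesssim{}&\kappa^2\tau+\kappa\delta|V|+\delta^{-2}\operatorname{av}[v_iK_im_i^2]^{1/2}\\&+|V|\operatorname{av}[v_iK_i^3(1-\chi_i)]^{1/2}.\end{aligned} \tag{3.6}$$

*Step 4: expectations.* We claim that

$$\mathbb E[v_iK_im_i^2]\lesssim\sigma^2/n^2. \tag{3.7}$$

Let $\omega_j$ denote the $j$-th observation together with $v_j$. Note that

$$D-\bar Y=\operatorname{av}[\boldsymbol H_\chi-v_j\chi_j\boldsymbol H_{T_j}]\,V .$$

Thus each of the five summands of $m_i$ has the form $\bigl|n^{-2}\sum_{j,k}f(\omega_i;\omega_j,\omega_k)\bigr|$. The kernel $f$ has mean zero in its second argument when the other two are fixed, and likewise in its third. In all five cases,

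$$|f(\omega_i;\omega_j,\omega_k)|\lesssim(1+v_j)(1+v_k)\max\{K_i,K_j,K_k\}^2\max\{r_i,r_j,r_k\}.$$

Expand the squared norm as a sum over $(j,k,j',k')$ and multiply by $v_iK_i$. A term has expectation zero if some index other than $i$ occurs exactly once among the four. Only $O(n^2)$ terms remain. The expectation of each is

$$\lesssim\mathbb E(1+v)^5\,(\mathbb EK^{10})^{1/2}(\mathbb Er^4)^{1/2}\lesssim\sigma^2 .$$

This proves (3.7).

Next, $\mathbb E[vK^3(1-\chi)]\lesssim\rho^{7/10}$ by Hölder's inequality. By (3.4), (3.7) and Cauchy–Schwarz, the right side of (3.6) has expectation

$$\lesssim\frac\sigma{\sqrt n}\Bigl(\kappa^4\delta+\frac1{\delta^2\sqrt n}+\rho^{7/20}\Bigr)\lesssim\frac{\sigma\varepsilon^2}{\sqrt n}.$$

The last inequality uses $\theta\le1/6$. In view of (3.5), the case $d<\infty$ is proved.

*Step 5: infinite dimension.* Let $E_m$ be the projection onto the first $m$ eigenvectors of $Q_*$, and put

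$$T_i^{[m]}=E_mT_iE_m+(I-E_m).$$

The upper $m\times m$ blocks of these operators satisfy (3.1) with the original $K_i,r_i,\chi_i$. Perform Steps 1–4 for these blocks, with the same event $\mathcal E$. Extend $A_i$ by the identity, and extend $V'$ and $\Omega_i'$ by zero.

Now apply Lemma 2.1 to the original data, with $Z=(I+V')X$ and $R_i=T_iXe^{\Omega_i'}$. The norm of each residual changes by at most $|T_i-T_i^{[m]}|$. This is at most $2r_i$ and tends to zero as $m\to\infty$. By dominated convergence, its contribution to (3.5) vanishes in the limit.

It remains to compare the influence functions. The $m\times m$ matrices form an invariant subspace for $\boldsymbol\Pi$ and for left multiplication by $T^{[m]}$. Hence the influence function of the block model is

$$\xi^{[m]}=(\mathbb E\boldsymbol H_{T^{[m]}})^{-1}(T^{[m]}-I).$$

Strong convergence is preserved under inversion when the inverses are uniformly bounded. So we obtain in turn the strong limits

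$$(T^{[m]})^{-1}\to T^{-1},\qquad\boldsymbol H_{T^{[m]}}\to\boldsymbol H_T,\qquad(\mathbb E\boldsymbol H_{T^{[m]}})^{-1}\to\boldsymbol H^{-1},$$

where the last one also uses dominated convergence. Since $|\xi^{[m]}|\lesssim r$, it follows that $\mathbb E|\xi^{[m]}-\xi|\to0$. A sufficiently large $m$ gives the claim. □

### 3.2. Linear expansion in both worlds

**Theorem 3.2** (Dimension-free expansion). *Under Assumption 1, for $v_i\equiv1$ and for $v_i=u_i$,*

$$\mathbb E\min\left\{1,\ \frac{\sqrt n}\sigma\Bigl|T_{Q_*}^{Q_v}-I-\frac1n\sum_iv_i\xi_i\Bigr|\right\}\lesssim\varepsilon_n. \tag{3.8}$$

*Moreover, let $\mathcal R$ be either of the differences*

$$d_{\mathrm B}(Q_n,Q_*)-\Bigl|\frac1n\sum_i\xi_i\Bigr|,\qquad d_{\mathrm B}(Q_u,Q_n)-\Bigl|\frac1n\sum_i(u_i-1)\xi_i\Bigr| .$$

*Then*

$$\mathbb E\min\bigl\{1,\sqrt n\,|\mathcal R|/\sigma\bigr\}\lesssim\varepsilon_n^2. \tag{3.9}$$

*Proof.* It suffices to prove the bounds with $\varepsilon$ in place of $\varepsilon_n$, for fixed $a,b$. They are trivial if $\varepsilon>c(L)$. Otherwise Proposition 3.1 applies, and it also gives $\mathbb E\mathbf 1_{\mathcal E}|V'|\lesssim\sigma/\sqrt n$.

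Now (3.8) follows from (2.2) and Cauchy–Schwarz. For (3.9), use (2.1) with $(Q_1,Q_2)=(Q_*,Q_n)$ and $V_1=0$, and then with $(Q_1,Q_2)=(Q_n,Q_u)$. The exceptional events and the last term of (2.1) are absorbed because $1/n\le\delta\le\varepsilon^2$. □

**Corollary 3.3** (CLT for operators). *For a fixed law satisfying Assumption 1, with $d\le\infty$, the sequence $\sqrt n(T_{Q_*}^{Q_n}-I)$ converges in law to $G$ in $\mathfrak t$. The sequence $\sqrt n(Q_n-Q_*)$ converges in law to $GQ_*+Q_*G$ in the nuclear norm.*

*Proof.* We have $\varepsilon_n\to0$ (Section 5). So the first claim follows from (3.8) and the central limit theorem in Hilbert space. For the second, put $W=(T_{Q_*}^{Q_n}-I)X$. Then $Q_n-Q_*=WX+XW^\top+WW^\top$, and it remains to use $\|AB\|_1\le\|A\|_F\|B\|_F$. □

### 3.3. Gaussian approximation in both worlds

Let $\Phi$ and $\Phi_n$ be the distribution functions of $|G|/\sigma$ and $\sqrt n\,d_{\mathrm B}(Q_n,Q_*)/\sigma$. Let $\hat\Phi$ be that of $\sqrt n\,d_{\mathrm B}(Q_u,Q_n)/\sigma$ under $\mathbb P_u$.

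**Lemma 3.4.** *Let Assumption 1 hold, and put $h=\varepsilon_n$. There are a number $\Delta\lesssim h$ and a data-dependent $\hat\Delta\ge0$ with $\mathbb E\hat\Delta\lesssim h$ such that, for all $z\in\mathbb R$,*

$$\Phi(z-3h)-\Delta\le\Phi_n(z)\le\Phi(z+3h)+\Delta,$$

$$\Phi(z-3h)-\hat\Delta\le\hat\Phi(z)\le\Phi(z+3h)+\hat\Delta .$$

The proof, given in Appendix B, combines (3.9) with Lindeberg's method. It does not need the empirical covariance to be close to $\boldsymbol\Psi$ in nuclear norm.

## 4. Non-asymptotic validity of the multiplier bootstrap

Let $\psi_1\ge\psi_2\ge\dots$ be the eigenvalues of $\boldsymbol\Psi$. As in Götze et al. [2019] and Kroshnin et al. [2021b], set

$$\Lambda_j^2=\sum_{k\ge j}\psi_k^2,\qquad\gamma(\boldsymbol\Psi)=\frac{\operatorname{tr}\boldsymbol\Psi}{\sqrt{\Lambda_1\Lambda_2}}\ge1 .$$

When $\Lambda_1$ and $\Lambda_2$ are comparable, $\gamma^2$ is comparable to the effective rank $(\operatorname{tr}\boldsymbol\Psi)^2/\operatorname{tr}\boldsymbol\Psi^2$. It is finite whenever $\boldsymbol\Psi$ has rank at least two, also for $d=\infty$.

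**Theorem 4.1** (Bootstrap validity in Kolmogorov distance). *Under Assumption 1,*

$$\mathbb E\sup_{z\ge0}\bigl|\mathbb P_u\{d_{\mathrm B}(Q_u,Q_n)\le z\}-\mathbb P\{d_{\mathrm B}(Q_n,Q_*)\le z\}\bigr|\lesssim\gamma(\boldsymbol\Psi)\,\varepsilon_n .$$

*For a fixed law, the left side tends to zero even if $\boldsymbol\Psi$ has rank one.*

*Proof.* For all $x\ge0$ and $s>0$,

$$\mathbb P\{x\le|G|\le x+s\}\le\mathtt C\,\gamma(\boldsymbol\Psi)\,\frac s{\sqrt{\operatorname{tr}\boldsymbol\Psi}} .$$

This consequence of Theorem 2.7 and Corollary 2.3 of Götze et al. [2019] is derived in the proof of Lemma 3.1 of Kroshnin et al. [2021b]. Since $\operatorname{tr}\boldsymbol\Psi\asymp\sigma^2$, it gives $\Phi(z+3h)-\Phi(z-3h)\lesssim\gamma(\boldsymbol\Psi)h$. Now apply Lemma 3.4. The last claim follows from the same lemma and the uniform continuity of $\Phi$. □

For confidence sets the effective rank can be eliminated. Define

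$$\hat z_\alpha\overset{\rm def}=\inf\bigl\{z:\mathbb P_u\{d_{\mathrm B}(Q_u,Q_n)\le z\}\ge1-\alpha\bigr\}.$$

**Theorem 4.2** (Uniformly valid confidence balls). *Let Assumption 1 hold. For all $\alpha,t\in(0,1)$,*

$$\mathbb P\{d_{\mathrm B}(Q_n,Q_*)\le(1+t)\hat z_\alpha\}\ge1-\alpha-C(L)\bigl(\sqrt{\varepsilon_n}+\varepsilon_n/t\bigr),$$

$$\mathbb P\{d_{\mathrm B}(Q_n,Q_*)\le(1-t)\hat z_\alpha\}\le1-\alpha+C(L)\bigl(\sqrt{\varepsilon_n}+\varepsilon_n/t\bigr),$$

*where $C(L)$ depends only on $L$.*

*Proof.* We may assume $h=\varepsilon_n<1$. Put $s=\sqrt h$ and $\hat z=\sqrt n\,\hat z_\alpha/\sigma$. By Markov's inequality, the event $\mathcal A=\{\hat\Delta\le s\}$ satisfies $\mathbb P(\mathcal A^c)\lesssim s$.

The function $\Phi$ is continuous, and it is strictly increasing on $[0,\infty)$. For $z>0$,

$$\Phi(z)\le\sqrt e\;\mathbb E\,e^{-|G|^2/(2\sigma^2z^2)}=\sqrt e\prod_k\Bigl(1+\frac{\psi_k}{\sigma^2z^2}\Bigr)^{-1/2}\le\frac{\sqrt e\,\sigma z}{\sqrt{\operatorname{tr}\boldsymbol\Psi}}\lesssim z. \tag{4.1}$$

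*First bound.* If $1-\alpha-s\le\Phi(9h/t)$, the bound is trivial by (4.1). Otherwise, choose $z_->9h/t$ with $\Phi(z_-)=1-\alpha-s$. On $\mathcal A$, Lemma 3.4 gives $\hat z\ge z_--3h$, and hence $(1+t)\hat z\ge z_-+3h$. So the probability in question is at least

$$\Phi_n(z_-+3h)-\mathbb P(\mathcal A^c)\ge1-\alpha-s-\Delta-\mathbb P(\mathcal A^c).$$

*Second bound.* We may assume $s<\alpha$. Choose $z_+$ with $\Phi(z_+)=1-\alpha+s$. On $\mathcal A$ we have $\hat z\le z_++3h$. So the probability is at most

$$\Phi\bigl((1-t)z_++6h\bigr)+\Delta+\mathbb P(\mathcal A^c).$$

The argument of $\Phi$ is at most $\max\{z_+,6h/t\}$, and (4.1) finishes the proof. □

**Remark 4.3.** The factor $\gamma(\boldsymbol\Psi)$ cannot be deleted from Theorem 4.1. Take $Q_*=I/d$, let $T$ be diagonal with independent entries uniform on $\{1/2,3/2\}$, and let $u\sim\operatorname{Exp}(1)$. Assumption 1 holds with $L$ independent of $d$. Square roots of barycenters are now weighted means of the $S_i^{1/2}$. So, for fixed $n$ and $d\to\infty$,

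$$n\,d_{\mathrm B}^2(Q_n,Q_*)\to\tfrac14,\qquad n\,d_{\mathrm B}^2(Q_u,Q_n)\to\tfrac14\operatorname{av}[(u_i/\bar u-1)^2]$$

in probability, where $\bar u=\operatorname{av}[u_i]$. The first limit is a constant and the second has no atoms. Thus the expected Kolmogorov distance is at least $1/2-o(1)$. In the same example, $\|Q_*^{-1/2}Q_nQ_*^{-1/2}-I\|\to5/4$.

## 5. Explicit rates and their sharpness

Table 1 evaluates (1.3) in three cases. In the first two rows, $\rho$ is bounded by Markov's inequality.

| Condition on the optimal maps | Choice in (1.3) | Rate |
|---|---|---|
| $\mathbb EK^{10}\le L$ | $b=1/a=(\ln n)^{3/5}$ | $\varepsilon_n\lesssim1/\ln n$ |
| $\mathbb Ee^{K/L}\le2$ | $b=1/a=\sqrt{\ln n}$ | $\varepsilon_n\lesssim e^{-c\sqrt{\ln n}}$, with $c>0$ depending on $L$ |
| $aI\preccurlyeq T\preccurlyeq bI$ a.s. | the given $a,b$ | $\varepsilon_n\le\kappa^2n^{-c_0/\sqrt\kappa}$ |

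TABLE 1. *Rates valid for all $d\le\infty$ and all injective $Q_*$.*

In fixed dimension, the relative error of the linear expansion is of order $n^{-1/2}$. One might expect this rate, or at least some universal power of $n$, to persist in all dimensions when $K$ is bounded. The next theorem shows that it does not, even for $Q_*=I$.

**Theorem 5.1** (The exponent has order $1/\sqrt\kappa$). *Let $\kappa\ge500$ and $n\ge\kappa$. There are a dimension $d\le C_\kappa n^{1+\mathtt C/\sqrt\kappa}$ and a law of the form (1.2) with*

$$Q_*=I,\qquad\tfrac3\kappa I\preccurlyeq T\preccurlyeq3I,\qquad\mathbb Er^4\le32\sigma^4,$$

*such that*

$$\mathbb P\left\{\frac{\sqrt n}\sigma\Bigl|T_{Q_*}^{Q_n}-I-\frac1n\sum_i\xi_i\Bigr|\ge c_\kappa\,n^{-\mathtt C/\sqrt\kappa}\right\}\ge\frac1{15}.$$

*The constants $c_\kappa,C_\kappa>0$ depend only on $\kappa$.*

Consider all models with these bounds on $T$ and $r$. By Theorems 3.2 and 5.1, the worst value of the left side of (3.8), for $v_i\equiv1$, lies between $n^{-\mathtt C/\sqrt\kappa}$ and $n^{-c_0/\sqrt\kappa}$, up to factors depending on $\kappa$. The lower bound concerns the expansion. We do not claim that the rates in Theorems 4.1 and 4.2 are optimal. The proof is in Appendix C.

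## APPENDIX A: WEIGHTED SCHATTEN CLASSES

Here $d<\infty$, and matrices may be complex. We use four known facts.

**Fact 1** [Ricard and Xu, 2011, formula (1.2)]. Set $|W|_\infty=\|W\|$. For any probability measure $\mu$, the spaces $L_p(\mu;|\cdot|_p)$, $2\le p\le\infty$, form an isometric complex interpolation scale. In particular,

$$|W|_p^p\le\|W\|^{p-2}|W|^2. \tag{A.1}$$

**Fact 2** [Ricard and Xu, 2011, Corollaries 2.2 and 2.5, Remarks 2.7 and 3.4]. On the Schatten classes with $2\le p\le4$, the triangular projection and entrywise multiplication by $\min\{q_j,q_k\}/(q_j+q_k)$ have norm at most $\mathtt C$. For $0<s<1$, entrywise multiplication by $q_j^sq_k^{1-s}/(q_j+q_k)$ has norm at most $\mathtt C\ln\frac1{s(1-s)}$.

**Fact 3** [Ricard and Xu, 2011, Theorem 3.2]. Let $2<p\le3$. Consider the couple of norms $\|W\|$ and $\|XW+WX\|_F$. The complex interpolation norm of $W$ with parameter $2/p$ is at most $\mathtt C\|Q_*^{1/p}W+WQ_*^{1/p}\|_p$.

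**Fact 4** [Tomczak-Jaegermann, 1974]. The Schatten classes with $2\le p\le3$ have type 2, with an absolute constant. By symmetrization and Kahane's inequality, i.i.d. centred random matrices therefore satisfy

$$\mathbb E\bigl|\operatorname{av}[W_i]\bigr|_p^p\le\mathtt C\,n^{-p/2}\,\mathbb E|W_1|_p^p. \tag{A.2}$$

**Proof of Lemma 2.3.** We adapt the perturbation argument of Bojarski [1957] and Meyers [1963].

*Reflections.* Extend (1.4) complex-linearly. Put $\boldsymbol J=2\boldsymbol\Pi-\boldsymbol I$ and $\widetilde W=WQ_*^{1/4}$. Then

$$\bigl((\boldsymbol JW)Q_*^{1/4}\bigr)_{jk}=\frac{q_k-q_j}{q_j+q_k}\widetilde W_{jk}+\frac{2q_j^{3/4}q_k^{1/4}}{q_j+q_k}\widetilde W_{kj}.$$

The first coefficient equals $\pm\bigl(1-2\min\{q_j,q_k\}/(q_j+q_k)\bigr)$, with one sign above the diagonal and the other below it. Transposition preserves Schatten norms. So Fact 2 gives $|\boldsymbol JW|_4\le\mathtt C|W|_4$.

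Let $\mu$ be a probability measure on $\{T:aI\preccurlyeq T\preccurlyeq bI\}$, and write $[\cdot]_p$ for the norm of $L_p(\mu;|\cdot|_p)$. Let $\boldsymbol R$ be either $\boldsymbol\Pi$ or $\boldsymbol\Pi(\boldsymbol I-\mathbb E_\mu)$. Both are orthogonal projections for $p=2$. Hence $\boldsymbol U=2\boldsymbol R-\boldsymbol I$ has norm one for $p=2$.

For $p=4$, the norm of $\boldsymbol U$ is at most an absolute constant $C_1\ge2$. By Fact 1, its norm at the exponent $p$ from (2.3) is at most $C_1^{4\theta}$. Fix $c_0\in(0,1/12]$ with $C_1^{8c_0}\le2$. Then

$$[\boldsymbol UW]_p\le2^{1/\sqrt\kappa}[W]_p\le(1+\kappa^{-1/2})[W]_p. \tag{A.3}$$

*A contraction.* Let $Y$ be a bounded matrix-valued function of $T$. Put $\Theta=\sqrt{ab}\,T^{-1}$ and $Z=\Theta Y$. Suppose that $Y-Y_0\in\operatorname{ran}\boldsymbol R$ and $Z-Z_0\in\ker\boldsymbol R$. Then

$$Y+Z=\boldsymbol U(Y-Z)+Y_0+Z_0-\boldsymbol U(Y_0-Z_0).$$

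Moreover,

$$Y-Z=(I-\Theta)(I+\Theta)^{-1}(Y+Z),\qquad\|(I-\Theta)(I+\Theta)^{-1}\|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Left multiplication by a matrix acts on $|\cdot|_p$ with norm at most the operator norm of that matrix. So (A.3) gives $[\boldsymbol U(Y-Z)]_p\le(1-\kappa^{-1/2})[Y+Z]_p$. Both $Y$ and $Z$ are obtained from $Y+Z$ by left multiplication by contractions. Consequently,

$$\max\{[Y]_p,[Z]_p\}\le[Y+Z]_p\le3\sqrt\kappa\,\bigl([Y_0]_p+[Z_0]_p\bigr). \tag{A.4}$$

*Part 1.* Let $\mu$ be the point mass at $T$, and take $\boldsymbol R=\boldsymbol\Pi$ and $Y=\boldsymbol H_TV$. By (1.5), we can use (A.4) with $Y_0=0$ and $Z_0=\sqrt{ab}\,V$. This gives

$$|Y|_p\le3b|V|_p\le3\kappa|V|_p,\qquad|T^{-1}Y|_p\le3\sqrt\kappa|V|_p .$$

The matrix $W=V-T^{-1}Y$ satisfies $\boldsymbol\Pi W=0$, that is, $W_{jk}q_k=-W_{kj}q_j$. Hence $\Omega=X^{-1}WX$ has entries

$$\Omega_{jk}=\frac{\sqrt{q_jq_k}}{q_j+q_k}(W_{jk}-W_{kj}).$$

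It is skew-symmetric, and $|\Omega|=\|X\Omega\|_F=|W|\le(1+\kappa)|V|$. With $\widetilde W=WQ_*^{1/p}$,

$$(\Omega Q_*^{1/p})_{jk}=\frac{\sqrt{q_jq_k}}{q_j+q_k}\widetilde W_{jk}-\frac{q_j^\theta q_k^{1-\theta}}{q_j+q_k}\widetilde W_{kj}.$$

Fact 2 now gives $|\Omega|_p\le\mathtt C\ln(1/\theta)\sqrt\kappa\,|V|_p\le\mathtt C\kappa|V|_p$.

*Part 2.* Let $W=(\mathbb E_\mu\boldsymbol H_T)^{-1}V$ and $Y(T)=\boldsymbol H_TW$, and take $\boldsymbol R=\boldsymbol\Pi(\boldsymbol I-\mathbb E_\mu)$. The function $Y-V$ is symmetric and centred, so it lies in $\operatorname{ran}\boldsymbol R$. The function $\boldsymbol\Pi Z=\sqrt{ab}\,W$ is constant, so $Z\in\ker\boldsymbol R$.

Use (A.4) with $Y_0=V$ and $Z_0=0$. By (A.3), $\boldsymbol\Pi$ has norm at most $3/2$. Therefore $\sqrt{ab}\,|W|_p\le\frac92\sqrt\kappa\,|V|_p$. The claim follows, since $\sqrt{\kappa/(ab)}=1/a\le\kappa$. □

**Proof of Lemma 2.4.** The first bound holds because $W'$ is the projection of $W$ onto a closed convex set containing zero.

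For the second, assume $W\ne0$. Since $W^\top=\pm W$, Fact 3 bounds the interpolation norm of $W$ by $\nu=\mathtt C|W|_p$. The complex interpolation norm controls the $K$-functional [Bergh and Löfström, 1976, Theorem 4.7.1]. Thus, for every $t>0$, there is a decomposition $W=W_0+W_1$ with

$$\|W_0\|+t\|XW_1+W_1X\|_F\le t^{2/p}\nu .$$

Both norms are invariant under transposition and complex conjugation. By averaging, we may take $W_0,W_1$ real and of the same symmetry type as $W$. Choose $t=(\delta/\nu)^{p/2}$. Then $\|W_0\|\le\delta$, and

$$|W-W'|\le|W_1|\le\|XW_1+W_1X\|_F\le\delta/t=\delta^{1-p/2}\nu^{p/2}.\qquad\square$$

## APPENDIX B: GAUSSIAN APPROXIMATION

**Proof of Lemma 3.4.** Rescale $Q_*$ so that $\sigma=1$. We may assume $h<1$. By (1.3), $h\ge n^{-1/12}$, and so $h^{-3}n^{-1/2}\le h$. Put

$$\zeta=n^{-1/2}\sum_i\xi_i,\qquad\hat\zeta=n^{-1/2}\sum_i(u_i-1)\xi_i .$$

Fix a smooth non-increasing $\varphi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $x\in\mathfrak t$, define

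$$f_z(x)=\varphi\Bigl(\frac{\sqrt{|x|^2+h^2}-z}h\Bigr).$$

Then

$$\mathbf 1\{|x|\le z\}\le f_z(x)\le\mathbf 1\{|x|\le z+2h\}. \tag{B.1}$$

Uniformly in $x$ and $z$, the third derivative of $f_z$ has norm at most $\mathtt Ch^{-3}$. The Hessian has the form $\beta_1\boldsymbol I+\beta_2\,x\otimes x$, with scalars satisfying $|\beta_1|+|\beta_2||x|^2\le\mathtt Ch^{-2}$.

*Real world.* Replace the $\xi_i$ one at a time by independent copies of $G$. Taylor's formula gives

$$\sup_z|\mathbb Ef_z(\zeta)-\mathbb Ef_z(G)|\lesssim h^{-3}n^{-1/2}\bigl(\mathbb E|\xi|^3+\mathbb E|G|^3\bigr)\lesssim h .$$

*Bootstrap world.* Given the data, let $\hat G\sim\mathcal N(0,\boldsymbol\Psi_n)$ with $\boldsymbol\Psi_n=\operatorname{av}[\xi_i\otimes\xi_i]$. Replace the $u_i-1$ one at a time by standard normal variables. This gives

$$\sup_z|\mathbb E_uf_z(\hat\zeta)-\mathbb E_uf_z(\hat G)|\lesssim h^{-3}n^{-1/2}\operatorname{av}[|\xi_i|^3].$$

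Gaussian interpolation and the form of the Hessian give

$$\begin{aligned}\sup_z|\mathbb E_uf_z(\hat G)-\mathbb Ef_z(G)|&\le\tfrac12\sup_{x,z}\bigl|\operatorname{tr}\bigl(\nabla^2f_z(x)(\boldsymbol\Psi_n-\boldsymbol\Psi)\bigr)\bigr|\\&\lesssim h^{-2}\bigl(|\operatorname{tr}(\boldsymbol\Psi_n-\boldsymbol\Psi)|+\|\boldsymbol\Psi_n-\boldsymbol\Psi\|_F\bigr).\end{aligned}$$

The last bracket has expectation at most $2(\mathbb E|\xi|^4/n)^{1/2}\lesssim n^{-1/2}$. So both bootstrap errors have expectation $\lesssim h$.

*Conclusion.* By (3.9) and Markov's inequality,

$$\mathbb P\bigl\{\bigl|\sqrt n\,d_{\mathrm B}(Q_n,Q_*)-|\zeta|\bigr|>h\bigr\}\lesssim h,\qquad\mathbb E\,\mathbb P_u\bigl\{\bigl|\sqrt n\,d_{\mathrm B}(Q_u,Q_n)-|\hat\zeta|\bigr|>h\bigr\}\lesssim h .$$

Let $\Delta$ be the first probability plus the real-world error. Let $\hat\Delta$ be the conditional probability plus the two bootstrap errors. The lemma follows from (B.1), applied to $f_{z+h}$ and $f_{z-3h}$. □

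## APPENDIX C: THE LOWER BOUND

We construct a model in which one diagonal entry of $\xi$ can be very large, whereas the corresponding entry of $T_{Q_*}^{Q_n}$ is always bounded. The large entry comes from a spherical function on a tree; see Figà-Talamanca and Nebbia [1991] for these functions.

**Proof of Theorem 5.1.** Put $a=3/\kappa\le0.006$ and $Q_*=I$.

*The index set.* Fix a depth $R\ge2$, to be chosen below. Start from a root $o$ at level $0$. Attach three triples to the root, and two new triples to each vertex at levels $1,\dots,R-1$. A triple attached to a vertex consists of that vertex and two new vertices at the next level.

There are $d=2\cdot4^R-1$ vertices and $(d-1)/2$ triples. The incidence graph is a tree. So the triples can be coloured with three colours in such a way that triples sharing a vertex have different colours. Matrices are indexed by the vertices.

*The law of $T$.* We mix two types of observations.

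- With probability $1-a$, choose a colour uniformly. On each triple of that colour put $T=aI+(3-3a)ee^\top$, where $e$ is uniform on $\{\pm3^{-1/2}\}^3$. On the remaining vertices put $T=I$.
- With probability $a$, put $T=I+sB$. Here $s$ is a uniform sign, and $B$ is a diagonal matrix with $\|B\|\le1/2$, chosen below.

Then $\mathbb ET=I$, $aI\preccurlyeq T\preccurlyeq3I$, and $r^2\le4d$. An observation of the first type involves $(d-1)/6$ triples on average, and each contributes at least $1$ to $r^2$. Hence $\sigma^2\ge d/8$, and $\mathbb Er^4\le4d\sigma^2\le32\sigma^4$.

*The action of $\boldsymbol H$ on diagonal matrices.* Since $Q_*=I$, equation (1.5) reads $T^{-1}Y+YT^{-1}=2V$. In an eigenbasis of $T$, the operator $\boldsymbol H_T$ multiplies each entry by the harmonic mean of the two corresponding eigenvalues.

Let $h\in[a,2a]$ be the harmonic mean of $a$ and $3-2a$. On a selected triple, with $E=ee^\top$,

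$$\boldsymbol H_TV=aV+(h-a)(EV+VE)+(3-a-2h)EVE .$$

Let $V=\operatorname{diag}f$, and let $\bar f$ be the mean of $f$ over the triple. Averaging over $e$ gives $\operatorname{diag}\bigl(c_1f+(1-c_1)\bar f\bigr)$, where $c_1=(a+2h)/3$. For the second type, averaging over $s$ gives $\operatorname{diag}f$, whatever $B$ is.

Identifying diagonal matrices with functions on the vertices, we conclude that

$$\boldsymbol Hf=c_2f+(1-c_2)\mathsf Af,\qquad c_2=a+(1-a)c_1\le3a .$$

Here $\mathsf Af(x)$ is the average, over the three colours, of the mean of $f$ on the triple of that colour containing $x$. If there is no such triple, that mean is replaced by $f(x)$.

*A function annihilated below the last level.* Put $\beta=c_2/(1-c_2)\le4a$, and define

$$g_0=1,\qquad g_1=1+3\beta,\qquad g_{\ell+1}=(2+\tfrac92\beta)g_\ell-g_{\ell-1}.$$

Let $f$ equal $f_\ell=(-1/2)^\ell g_\ell$ on level $\ell$. At the root, $\mathsf Af=(f_0+2f_1)/3=-\beta f_0$. On levels $1\le\ell<R$,

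$$\mathsf Af=(f_{\ell-1}+4f_\ell+4f_{\ell+1})/9=-\beta f_\ell .$$

Thus $\boldsymbol Hf=0$ on levels $0,\dots,R-1$.

Let $\lambda>1$ solve $\lambda+\lambda^{-1}=2+9\beta/2$. Then $\lambda\le\sqrt2$ and $\ln\lambda\le\sqrt{18a}$. By induction, $1\le g_{\ell+1}/g_\ell\le\lambda$. On level $R$, the value of $\boldsymbol Hf$ is a convex combination of $f_{R-1}$ and $f_R$, so its modulus is at most $2(\lambda/2)^R$. Set

$$M=\tfrac14(2/\lambda)^R,\qquad B=M\,\boldsymbol Hf .$$

Then $\|B\|\le1/2$ and $(\boldsymbol H^{-1}B)_{oo}=M$.

Take the smallest $R$ with $M\ge6\sqrt{n/a}$. Then $(2/\lambda)^R\le48\sqrt{n/a}$, and

$$d\le2\cdot4^R\le2\,(48^2n/a)^{1/(1-\log_2\lambda)}\le C_\kappa n^{1+\mathtt C/\sqrt\kappa}. \tag{C.1}$$

*Failure of the expansion at the root.* Let $s_i$ be the sign of the $i$-th observation if it is of the second type, and $0$ otherwise. Put $\Sigma=\sum_is_i$. We have $\mathbb E\Sigma^2=na$. Since $na\ge1$, also $\mathbb E\Sigma^4\le4(na)^2$. The Paley–Zygmund inequality gives

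$$\mathbb P\{|\Sigma|\ge\sqrt{na}/2\}\ge9/64 .$$

The root entry of $\operatorname{av}[\xi_i]$ is $M\Sigma/n$ plus a term that is unchanged when all the signs are flipped. By symmetry, with probability at least $9/128>1/15$ its modulus is at least $M\sqrt{na}/(2n)\ge3$.

On the other hand, $Q_n$ is positive definite and satisfies $Q_n=\operatorname{av}[(Q_n^{1/2}S_iQ_n^{1/2})^{1/2}]$ [Agueh and Carlier, 2011]. Since $S_i\preccurlyeq9I$, this gives $Q_n\preccurlyeq3Q_n^{1/2}$. Hence the root entry of $T_{Q_*}^{Q_n}-I=Q_n^{1/2}-I$ lies in $[-1,2]$.

So, with probability at least $1/15$,

$$\bigl|T_{Q_*}^{Q_n}-I-\operatorname{av}[\xi_i]\bigr|\ge1 .$$

Finally, $\sqrt n/\sigma\ge\sqrt{n/(4d)}\ge c_\kappa n^{-\mathtt C/\sqrt\kappa}$ by (C.1). □
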